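# Consistency of Galerkin–SARIMA Forecasts Without a Design Condition: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Lin (2025) state that Galerkin–SARIMA forecasts are consistent and asymptotically unbiased whenever the number of basis functions is $o(N)$. For their two-stage estimator this is false, already for an MA(1) series. Their proof treats a different estimator, a single regression on the stacked bases, and has a gap when the bases grow. For that estimator we give a short proof of consistency over the whole range $o(N)$. It needs no eigenvalue condition, central limit theorem, concentration inequality or mixing rate. For the usual symmetric bases the bias is exactly zero whenever it exists, and for arbitrary bases it tends to zero after clipping. We show that it need not exist without clipping. The same proof covers a feasible closed-form replacement for the two-stage method.

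## 1 Introduction

Forecasters in macroeconomics and finance often refit a model each time an observation arrives, so estimators with a closed form are attractive. The Galerkin–SARIMA method of Liu and Lin (2025), cited below as LL, expands the autoregressive and moving-average parts of a SARIMA model in basis functions and fits them by least squares.

The central guarantee for the method is Theorem 2 of LL, on which their risk comparison also rests. It says that the one-step forecast is consistent for the conditional mean and asymptotically unbiased, provided the basis dimension grows more slowly than the sample size. The usual route to such a result is to control a large random Gram matrix and then the estimated coefficients. Can both steps be avoided?

They can. Delete a short block of observations and exchange the two remaining pieces of the sample. This barely changes the law of the data or the fit, but it moves the last observation to an arbitrary position. The forecast error therefore behaves like an average residual, whose mean square is asymptotically at most the noise variance. Only a consistent forecast can do that well.

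The paper makes three contributions.

First, we turn this argument into a proof for the estimator analysed in the appendix of LL (Theorem 1). It applies to any measurable basis and to nonlinear mixing processes.

Second, we show that **the theorem cannot be proved as printed**. The two-stage estimator is inconsistent under the assumptions of LL (Proposition 1), and the bias statement needs a qualification (Proposition 2).

Third, we give a feasible estimator that is consistent under every stable, invertible Gaussian SARIMA model (Corollary 1).

## 2 Background and Related Work

### 2.1 The Original Argument

LL combine Jackson bounds, convergence of the Gram matrix and a martingale central limit theorem. Three steps cause difficulty.

- The two-stage estimator is assumed to solve the normal equations of the stacked regression. In general it does not.
- The dimension $d_G$ tends to infinity, yet the coefficient error is taken to be $O_p(N^{-1/2})$ and the regressor vector to be bounded by a constant. The latter contradicts their eigenvalue condition, which makes the average squared norm of the regressors at least a constant times $d_G$.
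- Uniform integrability of the forecast error is asserted without proof.

We use none of their lemmas.

### 2.2 Related Work

The standard theory of series regression with dependent data is that of Chen and Christensen (2015). They control the Gram matrix through an exponential inequality for dependent random matrices. For splines under exponential mixing, they obtain optimal $L^2$ rates when $d_G(\log d_G)^2=o(N)$. Ing and Wei (2005) study prediction of the observed realization for linear autoregressions of growing order. These results give rates, which ours does not. We know of no earlier proof of forecast consistency for general bases throughout $d_G=o(N)$.

Our main tools are borrowed. Exchanging two pieces of a mixing sequence is the switch argument of Barber and Pananjady (2025, Proposition 1). The closest work is Jiang, Barber, Pananjady and Xie (2026), who combine switching with an assumed stability under block deletion to obtain coverage of prediction intervals. Here we prove the stability for unpenalized least squares and deduce consistency. The deletion bound is a form of a standard regression diagnostic (Cook and Weisberg, 1982). For independent data, averaging leave-one-out errors by means of leverages goes back at least to Forster and Warmuth (2002).

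Unbiasedness by sign symmetry is the argument of Dufour (1984) and Cryer, Nankervis and Savin (1990). The inconsistency of a short autoregression with correlated errors is classical; see Proïa (2013). So is the remedy of a long autoregression (Berk, 1974; Hannan and Rissanen, 1982). Our example of a forecast without a mean adapts one of Devroye's, recorded in Györfi et al. (2002, Chapter 10).

## 3 The Model and Its Estimators

### 3.1 Problem Setup and Notation

Write $y_t$ for the differenced series and $\epsilon_t$ for its innovations. Let $x_t$ and $x_t^{(s)}$ hold $p$ ordinary and $P$ seasonal lags of $y_t$. Let $r_t$ and $r_t^{(s)}$ hold $q$ ordinary and $Q$ seasonal lags of $\epsilon_t$. As in Section 4.4 of LL,
$$
y_t=m_t+\epsilon_t,\qquad m_t=f(x_t)+f^{(s)}(x_t^{(s)})+g(r_t)+g^{(s)}(r_t^{(s)}). \tag{1}
$$
The four maps are expanded in bases $\Phi,\Phi^{(s)},\Psi,\Psi^{(s)}$ of sizes $K,K_s,L,L_s$. Stacking their values at time $t$ gives a vector $z_t$ of dimension $d_G=K+K_s+L+L_s$. The sample consists of rows $1,\dots,N$, with the necessary presample lags available.

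### 3.2 Two-Stage and Stacked Least Squares

The *two-stage* estimator regresses $y_t$ on the two autoregressive bases. It then regresses the residuals on the moving-average bases evaluated at lagged residuals, and adds the two fits.

The *stacked* estimator is the one used in Appendices B.1 and B.3 of LL:
$$
\hat\gamma\in\arg\min_\gamma\sum_{t=1}^N(y_t-z_t^\top\gamma)^2,\qquad \hat y_\tau=z_\tau^\top\hat\gamma\quad(1\le\tau\le N+1). \tag{2}
$$
We take the minimizer of least norm. The two estimators coincide when there is no moving-average block. Otherwise (2) uses the true innovation lags and is infeasible.

The "fixed time index" in LL may mean a fixed $\tau$ inside a growing sample, or the genuine forecast $\tau=N+1$. We cover both.

## 4 Theoretical Analysis of the Unpenalized Estimator

### 4.1 Assumptions

The assumptions of LL are the following.

- **(A1)** $y_t$ is a stationary, stable and invertible Gaussian SARIMA process.
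- **(A2)** The four maps are Hölder continuous on compact domains, after rescaling the lags.
- **(A3)** For large $N$, the eigenvalues of $N^{-1}\sum_t z_tz_t^\top$ lie in a fixed interval $[c_0,c_1]$ with $c_0>0$.
- **(A4)** The basis sizes tend to infinity and $d_G=o(N)$.

Their Theorem 2 asserts that $\hat y_\tau-m_\tau\to0$ in probability and $\mathbb E[\hat y_\tau-y_\tau]\to0$.

We need less. Call $\xi_t=(z_t,m_t,\epsilon_t)$ the $t$-th *row*. Only $z_t$ may depend on $N$. Let $\beta_N(k)$ be the total variation distance between the joint law of $(\xi_t)_{t\le0}$ and $(\xi_t)_{t>k}$ and the product of their laws.

- **(B1)** The rows are strictly stationary and $\mathbb E m_t^2<\infty$. The innovation $\epsilon_t=y_t-m_t$ has mean $0$ and variance $\sigma^2$, and is independent of $(z_t,m_t,\xi_{t-1},\xi_{t-2},\dots)$.
- **(B2)** For some integers $k=k_N\ge1$, we have $\beta_N(k)\to0$ and $k^2d_G/N\to0$.
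- **(B3)** $\Delta_N^2:=\inf_\gamma\mathbb E(m_t-z_t^\top\gamma)^2\to0$.

**Lemma 1.** *Assume (1), (A1) and (A4). Suppose that $m_t$ lies in the span of the bases, or that (A2) holds and the bases are tensor-product polynomials of increasing degree or splines of fixed order and vanishing mesh. Then (B1)–(B3) hold.*

These are the bases considered by LL. The verification is in Appendix A.4.

### 4.2 Consistency of One-Step-Ahead Forecasts

Call the basis *symmetric* if negating all lags multiplies $z_t$ by a fixed orthogonal matrix. Monomials, Hermite polynomials and B-splines with knots symmetric about zero are examples. If the design has full rank, or if $\tau\le N$, then $\hat y_\tau$ depends only on the span of the basis. In that case every polynomial space of given degrees is covered.

Let $T_B(u)=\max(-B,\min(u,B))$ denote clipping at level $B$.

**Theorem 1 (Consistency and unbiasedness).** *Assume (B1)–(B3), and let $\hat y_\tau$ be given by (2).*

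*(i) For every $\eta>0$,*
$$
\max_{1\le\tau\le N+1}\mathbb P\big(|\hat y_\tau-m_\tau|>\eta\big)\to0 .
$$

*(ii) If (A1) holds and the basis is symmetric, then $\mathbb E[\hat y_\tau-y_\tau]=0$ whenever this expectation exists. It always exists for $\tau\le N$.*

*(iii) For any basis, put $\tilde y_\tau=T_{B_N}(\hat y_\tau)$. If $B_N\to\infty$ slowly enough, or if $B_N=B$ and $|m_t|\le B$ almost surely, then $\max_\tau\mathbb E(\tilde y_\tau-m_\tau)^2\to0$. In particular, $\mathbb E[\tilde y_\tau-y_\tau]\to0$.*

The proof has two ingredients. Deleting rows of small leverage hardly changes the residuals (Lemma 2). Consequently all rows have nearly the same distribution of leverage and residual (Lemma 3). The complete argument is in Appendices A.1–A.3.

Part (i) also gives the bias statement for any basis under the uniform integrability asserted in LL.

### 4.3 Risk Comparison and a Feasible Estimator

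Let $\delta_{\rm lin}$ be the $L^2$ distance from $m_t$ to the linear functions of the lag vectors. Each such function has mean squared prediction error at least $\sigma^2+\delta_{\rm lin}^2$. By (B1) and part (iii), the error of $\tilde y_{N+1}$ tends to $\sigma^2$. This is the risk comparison in Theorem 3 of LL, for the clipped stacked estimator.

Since (B2) allows the number of lags to grow, the unobserved innovations can be dispensed with.

**Corollary 1 (A feasible estimator).** *Assume (A1) and $1\le K+K_s=o(N)$. Omit the second stage, and add $y_{t-1},\dots,y_{t-\ell}$ to the first-stage regressors, where $\ell=\lfloor(N/(K+K_s))^{1/4}\rfloor$. Then Theorem 1 holds for this regression, with $m_t=y_t-\epsilon_t$.*

The additive form in (1) is not needed here. The proof is in Appendix A.4.

### 4.4 Why the Statement Must Be Changed

**Proposition 1 (The two-stage estimator is inconsistent).** *Let $y_t=\epsilon_t+\frac12\epsilon_{t-1}$ with standard Gaussian innovations. Fit orders $p=q=P=Q=1$ with seasonal period $4$. There are polynomial bases that satisfy (A4), contain $m_t$ in their span, and satisfy (A3) with probability tending to one, for which the following hold.*

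- *The two-stage forecast minus $m_\tau$ converges in law to a nondegenerate normal variable, both for fixed $\tau$ and for $\tau=N+1$.*
- *The fitted coefficient of $y_{t-1}$ tends to $2/5$, although its true value is $0$.*

The maps here are linear, a case that LL explicitly include in (A2). The example therefore refutes their Theorem 2, and also their Theorem 1 (the linear oracle property), for the two-stage estimator.

The next result explains the form of parts (ii) and (iii).

**Proposition 2 (The design condition and the bias).**

*(a) Under (A1), with continuous bases and $d_G\ge2$, the lower bound in (A3) fails with positive probability for every $N$.*

*(b) For Gaussian white noise, with $p=1$ and $q=P=Q=0$, there are linear spline bases satisfying (A4), and (A3) with probability tending to one, such that $\mathbb E|\hat y_{N+1}|=\infty$ for all large $N$.*

Thus the theorem of LL is vacuous if (A3) is a sure bound. If (A3) holds only with probability tending to one, as in their Appendix B.7, the bias of the forecast need not be defined. Both propositions are proved in Appendix B.

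## 5 Discussion and Future Work

For the stacked estimator, the consistency claim of LL holds in full, and (A3) is unnecessary. The bias claim holds for symmetric bases whenever the mean exists, and for all bases after clipping. We leave one version of it undecided: the unclipped in-sample fit with an asymmetric basis, when (A3) holds only with probability tending to one.

Our argument gives no convergence rate, and we make no claim about the rate, BIC or bootstrap results of LL. A natural next step is a quantitative version that still avoids design conditions.

## 6 Conclusion

Least-squares forecasts from a mixing series are consistent when the basis approximates the conditional mean and has dimension $o(N)$. This follows from the normal equations and one rearrangement of the sample. With moving-average terms, the two-stage method lacks this guarantee, while a single regression with additional lags has it.

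## Appendix A. Proofs of Theoretical Results

### A.1 Additional notation

Put $n=N+1$ and consider the regression on all $n$ rows, including the one to be forecast. Let $V\subset\mathbb R^n$ be the column space of its design matrix. A subscript $J$ on a norm or inner product restricts the sum to $J\subset\{1,\dots,n\}$.

Let $\gamma^J$ be the least-norm least-squares coefficient computed without the rows in $J$. Define residuals and leverages by
$$
e^J_s=y_s-z_s^\top\gamma^J,\qquad h^J_s=\sup\{v_s^2:\ v\in V,\ \|v\|_{J^c}\le1\}.
$$
For $s\notin J$ we have $h_s^J\le1$, and both quantities depend only on the retained rows, regardless of their order. We drop the superscript when $J$ is empty. Note that $y_\tau-\hat y_\tau=e_\tau^{\{n\}}$.

The $h_s$ are the diagonal entries of the projection onto $V$, and least squares fits at least as well as any fixed $\gamma$. Hence
$$
\sum_{s=1}^n h_s\le d_G,\qquad \mathbb E\|e\|^2\le n(\sigma^2+\Delta_N^2). \tag{3}
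$$

### A.2 Deleting and exchanging rows

**Lemma 2.** *If $h_J:=\sum_{s\in J}h_s\le\frac12$, then*
$$
\|e-e^J\|\le2\sqrt{h_J}\,\|e\|_J,\qquad 0\le h_s^J-h_s\le h_J\quad(s\notin J).
$$

*Proof.* Every $v\in V$ satisfies $\|v\|_J^2\le h_J\|v\|^2$, so
$$
(1-h_J)\|v\|^2\le\|v\|_{J^c}^2\le\|v\|^2 .
$$
This gives $(1-h_J)h_s^J\le h_s\le h_s^J$, and the second claim follows.

The vector $w=e-e^J$ lies in $V$. The normal equations give $\langle w,e\rangle=0$ and $\langle w,e^J\rangle_{J^c}=0$. Therefore
$$
\tfrac12\|w\|^2\le\|w\|_{J^c}^2=\langle w,e\rangle_{J^c}=-\langle w,e\rangle_J\le\sqrt{h_J}\,\|w\|\,\|e\|_J. \qquad\square
$$

**Lemma 3.** *Assume (B1)–(B3). Let $F:\mathbb R^3\to[0,1]$ be Lipschitz and put $F_s=F(h_s,e_s,\epsilon_s)$. Then*
$$
\max_{\tau\le n}\Big|\mathbb EF_\tau-\frac1n\sum_{s=1}^n\mathbb EF_s\Big|\to0 .
$$

*Proof.* After scaling $F$ down, assume it is 1-Lipschitz in each argument. Write $F_s^J=F(h_s^J,e_s^J,\epsilon_s)$, and let $J_j=\{j+1,\dots,j+k\}$ for $0\le j\le n-k$. For $s\notin J_j$,
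$$
\mathbb E|F_s-F_s^{J_j}|\le\delta_j:=2\,\mathbb E\Big[h_{J_j}+\sqrt{h_{J_j}}\,\|e\|_{J_j}\Big].
$$
Indeed, the underlying pointwise bound is Lemma 2 when $h_{J_j}\le\frac12$, and is trivial otherwise. Each row lies in at most $k$ blocks. So (3), Cauchy–Schwarz and (B2) give
$$
\frac1n\sum_j\delta_j\le\frac{2kd_G}{n}+2\sqrt{\frac{k^2d_G}{n}\,(\sigma^2+\Delta_N^2)}\to0. \tag{4}
$$

Take $\tau<s$ with $a=s-\tau\ge k$, and compare two deletions.

- Deleting $J_{n-a}$ leaves a piece of length $n-a$ followed by a piece of length $a-k$. Row $\tau$ is the $\tau$-th row of the first piece.
- Deleting $J_{a-k}$ leaves a piece of length $a-k$ followed by a piece of length $n-a$. Row $s$ is the $\tau$-th row of the second piece.

In each case the two pieces are within total variation $\beta_N(k)$ of two independent stationary pieces of those lengths. Least squares ignores their order. Hence $\mathbb EF_\tau^{J_{n-a}}$ and $\mathbb EF_s^{J_{a-k}}$ differ by at most $2\beta_N(k)$, and
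$$
|\mathbb EF_\tau-\mathbb EF_s|\le2\beta_N(k)+\delta_{n-a}+\delta_{a-k}.
$$
By symmetry this holds whenever $a=|s-\tau|\ge k$.

Now fix $\tau$ and average over $s$. Each distance $a$ occurs at most twice, and fewer than $2k$ indices have $a<k$. The quantity in the lemma is thus at most
$$
2\beta_N(k)+\frac{2k}n+\frac4n\sum_j\delta_j,
$$
which tends to zero by (B2) and (4). $\square$

### A.3 Proof of Theorem 1

*Part (i).* Apply Lemma 3 to $\min(|h|,1)$ and to $\min(e^2,M)/M$. By (3),
$$
\mathbb Eh_n\to0,\qquad \limsup_{N\to\infty}\mathbb E\min(e_n^2,M)\le\sigma^2\quad\text{for every }M>0. \tag{5}
$$
In particular $e_n=O_p(1)$. Lemma 2 with $J=\{n\}$ then gives
$$
\max_{\tau\le n}\big|(y_\tau-\hat y_\tau)-e_\tau\big|\xrightarrow{p}0. \tag{6}
$$

Put $W_N=m_n-\hat y_n$. By (B1) it is independent of $\epsilon_n$, and by (6) we have $\epsilon_n+W_N=e_n+o_p(1)$. So $W_N$ is tight. Let $W$ be any subsequential limit in law, and let $\epsilon$ be an innovation independent of $W$. Passing to the limit in (5) and then letting $M\to\infty$ yields
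$$
\sigma^2\ge\mathbb E(\epsilon+W)^2=\sigma^2+\mathbb EW^2 .
$$
Thus $W=0$, and so $W_N\to0$ in probability. This is the claim for $\tau=n$.

It follows that $e_n-\epsilon_n\to0$ in probability. Lemma 3, applied to $\min(|e-\epsilon|,1)$, shows that $e_\tau-\epsilon_\tau\to0$ in probability uniformly in $\tau$. By (6), $m_\tau-\hat y_\tau=e_\tau-\epsilon_\tau+o_p(1)$ uniformly in $\tau$, which proves (i).

*Part (ii).* Negating all innovations preserves their law. It sends $y_t$ to $-y_t$ and $z_t$ to $Oz_t$, with $O$ orthogonal. It therefore sends $\hat\gamma$ to $-O\hat\gamma$ and $\hat y_\tau$ to $-\hat y_\tau$. So $\hat y_\tau-y_\tau$ has a symmetric law. For $\tau\le N$ it is integrable, because $\hat y_\tau^2\le\sum_{t\le N}y_t^2$.

*Part (iii).* For fixed $B$,
$$
|T_B(\hat y_\tau)-T_B(m_\tau)|\le\min(|\hat y_\tau-m_\tau|,2B).
$$
By (i), the right side tends to zero in $L^2$, uniformly in $\tau$. The same then holds along any sufficiently slow sequence $B_N\to\infty$. Finally, $T_B(m_t)\to m_t$ in $L^2$ as $B\to\infty$, with equality if $|m_t|\le B$. $\square$

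### A.4 Proofs of Lemma 1 and Corollary 1

*Lemma 1.* Condition (B1) follows from (A1) and causality.

For (B2), we check the standard fact that $y_t$ and $\epsilon_t$ are jointly $\beta$-mixing. Let $S_t$ collect a sufficiently large fixed number of lags of both. Each row is a function of $(S_t,\epsilon_t)$, and $S_{t+1}=AS_t+b\epsilon_t$ with $A^k\to0$. Given the past up to time $0$, the state $S_{k+1}$ has law $\mathcal N(A^kS_1,\Gamma_k)$, where $\Gamma_k\to\Gamma=\operatorname{Var}S_t$. These laws live on the range of $\Gamma$, where $\mathcal N(0,\Gamma)$ is nondegenerate. They therefore converge to it in total variation.

Later rows depend only on $S_{k+1}$ and fresh innovations. By bounded convergence, the mixing coefficient $\beta(k)$ of $(S_t,\epsilon_t)$ tends to zero. Since $\beta_N\le\beta$, we may take $k=\lfloor(N/d_G)^{1/3}\rfloor$.

For (B3), $\Delta_N=0$ if $m_t$ lies in the span. Otherwise, let $b_j$ be the tensor-product Bernstein polynomials or B-splines. They are nonnegative, sum to one, and have nodes $u_j$ with $\sup_u\sum_jb_j(u)\|u-u_j\|^2\to0$. Uniform continuity and Chebyshev's inequality give $\sum_jf(u_j)b_j\to f$ uniformly. The same holds for the other three maps. $\square$

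*Corollary 1.* Condition (B1) holds as before. Invertibility expresses $m_t$ as an $L^2$-convergent series in past values of $y$. Since $\ell\to\infty$, this gives (B3). The new row at time $t$ depends only on $(S_s,\epsilon_s)$ for $t-\ell\le s\le t$, so $\beta_N(2\ell)\le\beta(\ell)\to0$. Also $\ell^2(K+K_s+\ell)=o(N)$. Hence (B2) holds with $k=2\ell$. $\square$

## Appendix B. Proofs of the Counterexamples

### B.1 Proof of Proposition 1

For each of the four scalar lags, use the orthonormal Hermite polynomials $H_1,\dots,H_D$ of the standardized lag. Include one constant, in $\Phi$. First hold $D$ fixed.

*Stage 1.* We have $\mathbb E[y_t\mid y_{t-1},y_{t-4}]=\frac25y_{t-1}$, which lies in the span. By the ergodic theorem, the first-stage coefficients converge to those of this function. The limiting residual is
$$
\eta_t=y_t-\tfrac25y_{t-1}=\epsilon_t+\tfrac1{10}\epsilon_{t-1}-\tfrac15\epsilon_{t-2}.
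$$

*Stage 2.* The variance of $\eta_t$ is $\frac{21}{20}$ and its first autocovariance is $\frac2{25}$. Also, $\eta_{t-4}$ is independent of $(\eta_t,\eta_{t-1})$. Thus $\mathbb E[\eta_t\mid\eta_{t-1},\eta_{t-4}]=\frac8{105}\eta_{t-1}$.

The second-stage sample moments are polynomials in the first-stage estimates, with ergodic averages as coefficients. They therefore converge to the corresponding moments of $\eta$. For every $D$, the two-stage forecast is consequently $\lambda_\tau+o_p(1)$, where
$$
\lambda_t=\tfrac25y_{t-1}+\tfrac8{105}\eta_{t-1}.
$$
Since $\operatorname{Cov}(\eta_t,y_{t-1})=0$ and $\operatorname{Cov}(\eta_{t-1},y_{t-1})=\frac{21}{20}$,
$$
\operatorname{Cov}(y_t-\lambda_t,\;y_{t-1})=-\tfrac2{25}\ne0 .
$$
So $\lambda_t$ is not the conditional mean of $y_t$ given any information that includes $y_{t-1}$. In particular, the centered Gaussian variable $\lambda_t-m_t$ is nondegenerate.

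*The design condition.* The correlation matrix $R$ of $(y_{t-1},y_{t-4},\epsilon_{t-1},\epsilon_{t-4})$ is nonsingular. For jointly Gaussian standardized $U,U'$ with correlation $\rho$, we have $\mathbb E[H_i(U)H_j(U')]=\mathbf 1_{i=j}\,\rho^j$. The population Gram matrix is thus block diagonal. Its blocks are $1$ and the entrywise powers $R^{\circ j}$ for $j\le D$. By the Schur product theorem, all its eigenvalues lie in $[\lambda_{\min}(R),\lambda_{\max}(R)]$, whatever $D$ is.

If (A3) is instead meant for the fitted residual lags, replace $\epsilon$ by $\eta$ here and in the standardization. The correlation matrix is again nonsingular, and $\lambda_t$ is unchanged.

Finally, let $D=D_N\to\infty$ so slowly that $D_N=o(N)$ and three errors still vanish in probability: the forecast minus $\lambda_\tau$, the fitted coefficient minus $\frac25$, and the operator-norm error of the sample Gram matrix. This gives all the claims. $\square$

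### B.2 Proof of Proposition 2

*(a)* The lags in the sample form a centered Gaussian vector, which lies in any given neighborhood of zero with positive probability. In a small enough neighborhood, all the $z_t$ are close to one vector. The Gram matrix is then as close as we like to a matrix of rank at most one.

*(b)* Use the continuous piecewise linear functions on $\mathbb R$ with $D$ knots, and let $a$ be the largest knot. Orthonormalize them under $\mathcal N(0,1)$. If $D\to\infty$ slowly, then $N\ge2D+2$ eventually and the sample Gram matrix approaches the identity in probability.

Consider the following event.

- The values $y_1,\dots,y_{N-1}$ lie below $a$.
- Each of the $D$ knot intervals below $a$ contains at least two of $y_1,\dots,y_{N-2}$.
- We have $y_N>a$, and $y_0=a+\delta$ with $\delta>0$.

The function $(x-a)_+$ is nonzero only on row 1, so that row is interpolated. The fitted value $G$ at $a$ is determined by rows $2,\dots,N$ and does not involve $y_0$. Hence
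$$
\hat y_{N+1}=G+\frac{(y_1-G)(y_N-a)}{\delta}.
$$
As a function of $y_N$, the value $G$ is affine. Its slope is positive when $y_{N-1}$ is near $a$, because at $y_{N-1}=a$ the slope is the leverage of row $N$. So $y_1\ne G$ on a part of the event that has positive probability. Given $y_1,\dots,y_N$, the density of $\delta$ is bounded below near zero. Since $\int_0^1d\delta/\delta=\infty$, we conclude that $\mathbb E|\hat y_{N+1}|=\infty$. $\square$
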